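\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example*}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\DeclareMathOperator{\artanh}{artanh}

\title{Multi-Message Private Information Retrieval:\\ Optimal Subpacketization of Linear Schemes\\ for Three or More Servers When $D$ Divides $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Multi-message Private Information Retrieval (MPIR), a user privately retrieves $D$ out of $K>D$ messages replicated on $N$ servers, and aims to minimize the expected download. When $D$ divides $K$, the capacity is known to be achievable without subpacketization if $N=D+1$, and with $(N-1)/D$ subpackets per message if $D$ divides $N-1$. For other values of $N$, the subpacketization of the known capacity-achieving schemes grows exponentially with $K$. We show that for every $N\geq 3$, over every field of size at least $3$, the minimum subpacketization of a capacity-achieving linear scheme is exactly $(N-1)/\gcd(N-1,D)$ when $D$ divides $K$. In this setting, a scalar-linear scheme therefore achieves the capacity if and only if $N-1$ divides $D$. Our scheme applies to all $K$ and has rate $(1-1/N)/(1-N^{-K/D})$. We also prove that, for fixed $N$ and $D$ and $K\to\infty$, no linear scheme of any subpacketization can increase the term $N^{-K/D}$ by more than a factor $1+o(1)$.
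\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR)~\cite{CGKS} allows a user to download data from remote servers without telling any server which data is wanted. Sun and Jafar~\cite{SJ} found the capacity, i.e., the highest download rate, for retrieving one of $K$ messages from $N$ non-colluding servers. Tian, Sun, and Chen~\cite{TSC} showed that if the download is measured in expectation, then $N-1$ subpackets per message suffice to achieve it, and that this number is optimal in a broad class of schemes.

This paper concerns the corresponding question for multi-message PIR (MPIR), in which the user wants $D>1$ messages. Banawan and Ulukus~\cite{BU} determined the capacity of MPIR when $D\geq K/2$ or $D\mid K$. Their scheme for $D<K/2$ uses at least $N^{K-D+1}/D$ subpackets per message~\cite{H26}. Heidarzadeh, Wang, and Sprintson~\cite{LP} optimized this type of scheme and obtained higher rates in some cases with $D\nmid K$.

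The closest works to ours are two papers of Wang, Heidarzadeh, and Sprintson. The first~\cite{WHS22} gives a \emph{scalar-linear} scheme, which does not split the messages at all, for $N=D+1$. The second~\cite{WHS25} extends it to $N=DL+1$ servers with $L$ subpackets. Both schemes achieve the capacity when $D\mid K$. In both, each server returns at most one linear combination, so they cannot work with $D$ or fewer servers. To our knowledge, no capacity-achieving scheme with subpacketization bounded in $K$ was known when $N\not\equiv 1\pmod D$.

We give such a scheme for $D\mid K$ and every $N\geq3$, over any field of size at least $3$, and we prove that its subpacketization $(N-1)/\gcd(N-1,D)$ is optimal among linear schemes. For instance, when $D$ is even, three servers suffice for a capacity-achieving scalar-linear scheme. The scheme also applies when $D\nmid K$. For that case we prove a new upper bound on the rate of linear schemes, which the scheme matches asymptotically as $K\to\infty$.

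We keep the building block of~\cite{TSC,WHS22,WHS25}: one server returns a combination of unwanted subpackets, and each of the others returns the same combination plus some wanted subpackets. The new idea is to run several such blocks together, with disjoint supports at each server. The blocks are then dependent, and privacy rests on a coupling of $N$ copies of an occupancy distribution. Proving that this coupling exists is the main technical step.

\section{Problem Setup}
Let $[i]:=\{1,\dots,i\}$, and let $\Delta f(t):=f(t+1)-f(t)$. Throughout, $N\geq 2$ and $1<D<K$. Each of $N$ non-colluding servers stores messages $X_1,\dots,X_K$, which are independent and uniform over $\F_q^m$. The user's \emph{demand} consists of the messages indexed by a uniformly random $D$-subset $W$ of $[K]$.

A \emph{linear protocol with subpacketization $L$}, where $L\mid m$, divides each message into $L$ subpackets of equal length, indexed by $[K]\times[L]$. Given $W$, and independently of the messages, the user asks each server for a random list of $\F_q$-linear combinations of subpackets. The protocol is \emph{scalar-linear} if $L=1$, which is the model of~\cite{WHS22}. Replacing a list by a canonical basis of its span affects neither privacy nor decoding, and does not increase the download. We therefore identify the query to server $n$ with a random subspace $Q_n\subseteq\F_q^{KL}$.

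For $S\subseteq[K]$, let $V_S$ be the space of vectors supported on $S\times[L]$. The \emph{privacy condition} is that, for each $n$, the distribution of $Q_n$ does not depend on $W$. The \emph{recoverability condition} is that $V_W\subseteq Q_1+\dots+Q_N$ with probability one. The \emph{rate} is the size of the demand divided by the expected download, that is,
\[
\frac{DL}{\sum_{n=1}^N\E[\dim Q_n]}.
\]
For fixed $q$ and $L$ there are finitely many subspaces, so the supremum of the rate is attained.

\section{Main Results}
Define
\begin{equation}\label{eq:defs}
L^*:=\frac{N-1}{\gcd(N-1,D)}\qquad\text{and}\qquad \R(x):=\frac{1-1/N}{1-x}.
\end{equation}
When $D\mid K$, the capacity over all protocols, linear or not, is $C:=\R(N^{-K/D})$~\cite{BU}. Let $x^*$ be the maximum of $x_0$ over all $x_0,\dots,x_K\geq0$ satisfying
\begin{equation}\label{eq:LP}
\sum_{s=0}^K\binom Ks x_s=1,\qquad \sum_{j=1}^D\binom Dj x_{s+j}=(N-1)x_s\quad(0\leq s\leq K-D).
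\end{equation}
The choice $x_s=N^{-K/D}(N^{1/D}-1)^s$ is feasible, so $x^*\geq N^{-K/D}$.

\begin{theorem}\label{thm:1}
For all $N\geq3$, $1<D<K$, and $q\geq3$, there is a linear MPIR protocol with subpacketization $L^*$ and rate $\R(N^{-K/D})$. If $N>D$, there is also one with subpacketization $L^*$ and rate $\R(x^*)$.
\end{theorem}

\begin{theorem}\label{thm:2}
Let $N\geq3$, $q\geq3$, $1<D<K$, and $D\mid K$. The minimum subpacketization of a linear MPIR protocol with rate $C$ is $L^*$. In particular, the scalar-linear capacity equals $C$ if and only if $(N-1)\mid D$.
\end{theorem}

The achievability part of Theorem~\ref{thm:2} is contained in Theorem~\ref{thm:1}. The lower bound comes from the equality case of the converse in~\cite{BU}. Analyzing near-equality in the same converse leads to our last result.

\begin{theorem}\label{thm:3}
Fix $N\geq2$, $D\geq2$, and $\eta>0$. For all sufficiently large $K$, every linear MPIR protocol, over any finite field and with any subpacketization, has rate at most $\R\bigl((1+\eta)N^{-K/D}\bigr)$.
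\end{theorem}

\begin{remark}
The recurrence in~\eqref{eq:LP} is due to~\cite{BU}, and $\R(x^*)$ is the rate achieved in~\cite{LP} with large subpacketization. For $N=D+1$ it is the lower bound of~\cite[Theorem~1]{WHS22}, as one sees by putting $Nx_{i+j}=m_jP_{i,j}$ in the notation of that paper. Theorem~\ref{thm:1} thus includes that bound and extends it to every $N>D$. Theorem~\ref{thm:2} includes~\cite[Theorem~2]{WHS22} and~\cite[Theorem~2]{WHS25} as the cases $N=D+1$ and $D\mid(N-1)$.
\end{remark}

\begin{remark}
Let $b:=K\bmod D$. The upper bound of~\cite{BU}, which is the one used in~\cite{WHS22,WHS25,LP}, equals $\R(\Lambda N^{-K/D})$ with $\Lambda=N^{b/D}\bigl(1-\frac bD+\frac b{DN}\bigr)$. We have $\Lambda>1$ whenever $b\neq0$. Theorem~\ref{thm:3} replaces $\Lambda$ by $1+o(1)$ for linear protocols. We do not claim that the rates in Theorem~\ref{thm:1} are optimal for a fixed $K$ with $D\nmid K$. Indeed, for $D>K/2$ the capacity is achieved in~\cite{BU} by a different scheme with $N^2$ subpackets.
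\end{remark}

\section{Proof of Theorem~\ref{thm:1}}
In this section, $L:=L^*$, $p:=D/\gcd(N-1,D)$, and
\[
M:=DL=(N-1)p.
\]
The set $\mathcal W:=W\times[L]$ indexes the $M$ demand subpackets.

\subsection{Proposed Scheme}

\textbf{Step 1:} The user generates a random map $\pi:[p]\to[N]$ and random sets $S_{n,i}\subseteq[K]\times[L]$, for $n\in[N]$ and $i\in[p]$. Let $\mathcal E:=\{(n,i):n\neq\pi(i)\}$, so that $|\mathcal E|=M$. We require three properties.
\begin{itemize}
\item[(A)] For each $n$, the sets $S_{n,1},\dots,S_{n,p}$ are pairwise disjoint, and their joint distribution does not depend on $W$.
\item[(B)] For all $n$ and $i$, we have $S_{n,i}\setminus\mathcal W=S_{\pi(i),i}$.
\item[(C)] There is a bijection $\phi:\mathcal E\to\mathcal W$ with $\phi(n,i)\in S_{n,i}$ for all $(n,i)\in\mathcal E$.
\end{itemize}
The sets are constructed in Section~\ref{sec:sets}.

\medskip\noindent
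\textbf{Step 2:} The user chooses an invertible matrix $H\in\F_q^{\mathcal E\times\mathcal W}$ whose row $(n,i)$ has support exactly $S_{n,i}\cap\mathcal W$. To find one, order the columns so that $\phi$ is the diagonal, and set the required off-diagonal entries to $1$. Then choose the diagonal entries in turn, keeping the leading principal minors nonzero. Each minor is an affine function of the newest entry, with nonzero slope, so it excludes one value. Since $q\geq3$, a nonzero value remains.

The user next draws independent uniform $\zeta_j\in\F_q^\times$ for $j\in[K]\times[L]$. For each nonempty $S_{n,i}$, server $n$ is asked for a combination $Y_{n,i}$ with support $S_{n,i}$. The coefficient of subpacket $j$ is $\zeta_jH_{(n,i),j}$ if $j\in\mathcal W$, and $\zeta_j$ otherwise. If $S_{n,i}=\emptyset$, nothing is downloaded and $Y_{n,i}:=0$.

\medskip\noindent
\textbf{Step 3:} The user computes $Y_{n,i}-Y_{\pi(i),i}$ for all $(n,i)\in\mathcal E$. By (B), these differences involve only demand subpackets. Their coefficient matrix is $H$ with its columns rescaled, so the user recovers the demand.

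\medskip
By (A), each $\zeta_j$ appears at most once in the query to a given server. Given all the sets, the nonzero coefficients in that query are therefore independent and uniform on $\F_q^\times$. Together with (A), this proves privacy. If each $S_{n,i}$ is empty with probability $x$, the rate is
\begin{equation}\label{eq:rate}
\frac{M}{Np(1-x)}=\R(x).
\end{equation}

\subsection{Choice of the Sets}\label{sec:sets}

\subsubsection*{A Construction for All $N\geq3$}
Let $\theta:=1-N^{-1/M}$, and note that $p\theta\leq(\ln N)/(N-1)<1$. A \emph{random label} takes each value in $[p]$ with probability $\theta$, and is $0$ otherwise. Let $\mu$ be the distribution of the set of values in $[p]$ that are absent from $M$ independent random labels. Each value is absent with probability $1/N$. The next lemma, proved in Section~\ref{sec:coupling}, says that $N$ such sets can be coupled so that they always partition $[p]$.

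\begin{lemma}\label{lem:coupling}
For all $N\geq3$ and $p\geq1$, with $M=(N-1)p$, there is a random map $\pi:[p]\to[N]$ such that $\pi^{-1}(n)$ has distribution $\mu$ for every $n\in[N]$.
\end{lemma}

The user draws $\pi$ as in Lemma~\ref{lem:coupling}, takes any bijection $\phi:\mathcal E\to\mathcal W$, and builds one labeling of $[K]\times[L]$ for each server as follows.
\begin{enumerate}
\item For each $n$, draw $M$ independent random labels, conditioned on the set of absent values being $\pi^{-1}(n)$. Place them on $\mathcal W$ so that $\phi(n,i)$ receives label $i$ whenever $\pi(i)\neq n$. This is possible because each such $i$ occurs.
\item Apply one uniformly random permutation of $\mathcal W$ to all $N$ labelings and to $\phi$.
\item Give the indices outside $\mathcal W$ independent random labels, using the same labels for all servers.
\end{enumerate}
Let $S_{n,i}$ be the set of indices with label $i$ in the labeling of server $n$.

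Properties (B) and (C) hold by construction. By Lemma~\ref{lem:coupling}, the multiset of labels that server $n$ has on $\mathcal W$ is distributed as that of $M$ independent random labels, and its arrangement is uniform. Hence each server sees $KL$ independent random labels, whatever $W$ is. This proves (A). Each set is empty with probability $(1-\theta)^{KL}=N^{-K/D}$, so~\eqref{eq:rate} gives the first claim of Theorem~\ref{thm:1}.

\begin{example*}
Let $N=3$, $K=8$, and $D=4$, so that $L=1$, $p=2$, and $\theta=1-3^{-1/4}$. With probability $3(1-2\theta)^4\approx0.219$, let $\pi$ be a uniformly random constant map. Otherwise, let it be a uniformly random injection. For $W=\{1,2,3,4\}$, $\pi(1)=1$, and $\pi(2)=2$, one possible outcome is the following, with coefficients omitted.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & Server 1 & Server 2 & Server 3\\ \hline
$i=1$ & $X_5+X_6$ & $X_2+X_3+X_5+X_6$ & $X_3+X_5+X_6$\\ \hline
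$i=2$ & $X_1+X_8$ & $X_8$ & $X_1+X_4+X_8$\\ \hline
\end{tabular}
\end{center}
The user obtains $X_2+X_3$, $X_3$, $X_1$, and $X_1+X_4$. Each of the six entries is empty with probability $1/9$, so the rate is $3/4$, which is the capacity.
\end{example*}

\subsubsection*{A Construction for $N>D$}
In this case $p\leq L$. Let $x_0,\dots,x_K$ satisfy~\eqref{eq:LP} with $x_0=x^*$. By~\eqref{eq:LP} and Vandermonde's identity, $\sum_s\binom{K-D}sNx_s=1$. Independently for each $i\in[p]$, draw $\pi(i)$ uniformly, and draw $T_i\subseteq[K]\setminus W$, independently of $\pi(i)$, with $\mathbb P(T_i=T)=Nx_{|T|}$.

List the $DL$ pairs of $\mathcal E$ server by server, and assign them cyclically to $L$ classes. Let $l(n,i)$ be the class of $(n,i)$. Each class has $D$ members. Since $p\leq L$, the pairs of one server lie in distinct classes. Map each class onto $W$ by an independent uniformly random bijection, and let $w(n,i)$ be the image of $(n,i)$.

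Independently for each $(n,i)\in\mathcal E$, draw $j\in[D]$ with probability $\binom Djx_{|T_i|+j}/((N-1)x_{|T_i|})$, and let $U_{n,i}$ be a uniformly random $j$-subset of $W$ containing $w(n,i)$. Put $U_{\pi(i),i}:=\emptyset$, $S_{\pi(i),i}:=T_i\times\{i\}$, and
\[
S_{n,i}:=(T_i\times\{i\})\cup(U_{n,i}\times\{l(n,i)\}),\qquad \phi(n,i):=(w(n,i),l(n,i))
\]
for $(n,i)\in\mathcal E$. Finally, relabel the subpackets of each message by an independent uniformly random permutation of $[L]$.

Disjointness and properties (B) and (C) are immediate. Fix $n$. Given $\pi$ and the sets $T_i$, the indices $w(n,i)$ are independent and uniform on $W$. The sets $T_i\cup U_{n,i}$, $i\in[p]$, are therefore independent. Each equals a given set $S$ with probability $\frac1N\cdot Nx_{|S|}$ if $S\cap W=\emptyset$, and otherwise with probability
\[
\frac{N-1}N\cdot Nx_{|S\setminus W|}\cdot\frac{x_{|S|}}{(N-1)x_{|S\setminus W|}}=x_{|S|}.
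\]
(If $x_{|S\setminus W|}=0$, then $x_{|S|}=0$ by~\eqref{eq:LP}.) Given these sets, each message contributes distinct, uniformly random subpackets to the sets that contain it, independently of the other messages. This proves (A), and~\eqref{eq:rate} gives the rate $\R(x^*)$.

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{sec:coupling}
Coupling identically distributed variables so that their sum is constant is known as \emph{complete mixability}~\cite{WW}. We first prove a sufficient condition suited to our setting, and then verify it for $\mu$. Write $r:=N-1$. For a positive sequence $f$, let
\[
\kappa_f(s):=\frac{f(s+1)^2}{f(s)f(s+2)}-1,
\]
so that $f$ is log-concave if and only if $\kappa_f\geq0$. We use Walkup's theorem~\cite{Walkup}: if $f$ and $g$ are nonnegative log-concave sequences without internal zeros, then their binomial convolution $j\mapsto\sum_s\binom jsf(s)g(j-s)$ is log-concave.

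\begin{lemma}\label{lem:criterion}
Let $N\geq3$ and $p\geq2$. Consider a distribution on the subsets of $[p]$, with mean size $p/N$, that gives each $s$-subset probability $\alpha(s)>0$. Suppose that for some $A,B\geq0$,
\begin{equation}\label{eq:criterion}
\frac1r\Bigl(A+\frac{B(p-2)}r\Bigr)\leq\kappa_\alpha(s)\leq A+Bs\qquad(0\leq s\leq p-2).
\end{equation}
Then there is a random map $\pi:[p]\to[N]$ such that each $\pi^{-1}(n)$ has this distribution.
\end{lemma}

\begin{proof}
For $d$ in the box $\mathcal B:=\prod_{s=0}^{p-2}[0,\kappa_\alpha(s)]$, let $g$ be the positive sequence on $\{0,\dots,p\}$ with $g(0)=g(1)=1$ and $\kappa_g=d$. Give a map $\psi$ the weight $w(\psi):=\prod_ng(s_n)$, where $s_n:=|\psi^{-1}(n)|$. For $0\leq j\leq p$, let $G(j)$ be the total weight of all maps $[j]\to[r]$. This is the $r$-fold binomial convolution of $g$, so $\kappa_G\geq0$. We claim that
\begin{equation}\label{eq:kG}
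\kappa_G(j)\leq\frac1r\Bigl(A+\frac{Bj}r\Bigr)\qquad(0\leq j\leq p-2).
\end{equation}

Let $\varrho(s):=g(s+1)/g(s)$, so that $\varrho(s)^2=\varrho(s)\varrho(s+1)(1+d(s))$. With $\psi$ ranging over the maps $[j]\to[r]$, we have $G(j+1)=\sum_\psi w(\psi)\sum_n\varrho(s_n)$. By the Cauchy--Schwarz inequality,
\[
\frac{G(j+1)^2}{G(j)}\leq\sum_\psi w(\psi)\Bigl(\sum_n\varrho(s_n)\Bigr)^2=G(j+2)+r\sum_\psi w(\psi)\varrho(s_1)\varrho(s_1+1)d(s_1).
\]
Draw a map $[j+2]\to[r]$ with probability proportional to its weight, and let $U$ be the preimage of $1$. Let $P_i$ be the probability that $U$ contains a given $i$-set. Dividing by $G(j+2)$ gives
\[
\kappa_G(j)\leq r\,\E\bigl[d(|U|-2)\,\mathbf 1\{j+1,j+2\in U\}\bigr]\leq r(AP_2+BjP_3),
\]
where the last term is absent if $j=0$.

The probability $f(s)$ that $U$ equals a given $s$-set is proportional to $g(s)G'(j+2-s)$, where $G'$ is the $(r-1)$-fold binomial convolution of $g$. Hence $f$ is log-concave. Since $P_{j+2-i}=\sum_l\binom ilf(j+2-l)$, Walkup's theorem shows that $(P_i)$ is log-concave. As $P_0=1$ and, by symmetry, $P_1=1/r$, we obtain $P_i\leq r^{-i}$. This proves~\eqref{eq:kG}.

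By~\eqref{eq:criterion} and~\eqref{eq:kG}, the continuous map $d\mapsto d'$ defined by
\[
1+d'(s):=\frac{1+\kappa_\alpha(s)}{1+\kappa_G(p-2-s)}
\]
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point. At that point, the logarithms of $g(s)G(p-s)$ and $\alpha(s)$ have the same second differences. Thus $g(s)G(p-s)$ is proportional to $\lambda^s\alpha(s)$ for some $\lambda>0$.

Now draw $\pi:[p]\to[N]$ with probability proportional to its weight. Each $\pi^{-1}(n)$ equals a given $s$-set with probability proportional to $\lambda^s\alpha(s)$, and has mean size $p/N$ by symmetry. The mean size under these probabilities is strictly increasing in $\lambda$, and equals $p/N$ at $\lambda=1$. Therefore $\lambda=1$.
\end{proof}

For the distribution $\mu$, inclusion--exclusion gives
\[
\alpha(s)=\theta^M\,\Delta^{p-s}x^M\big|_{x=a},\qquad a:=1/\theta-p>0.
\]
These probabilities are positive, because $M\geq p$ and $p\theta<1$. For $0\leq s\leq p-2$, put $k:=p-2-s$ and $F(x):=\Delta^kx^M$. Then $\alpha(s+2)$, $\alpha(s+1)$, and $\alpha(s)$ are $\theta^M$ times $F(a)$, $\Delta F(a)$, and $\Delta^2F(a)$. Consequently,
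\begin{equation}\label{eq:kF}
\frac{\kappa_\alpha(s)}{1+\kappa_\alpha(s)}=\frac{F(a+1)^2-F(a)F(a+2)}{(F(a+1)-F(a))^2}.
\end{equation}
If $p=1$, a uniform $\pi(1)$ proves Lemma~\ref{lem:coupling}. If $p=2$, then $F(x)=x^M$, so $\kappa_\alpha(0)>0$, and Lemma~\ref{lem:criterion} applies with $A=\kappa_\alpha(0)$ and $B=0$. From now on, $p\geq3$.

Let $t:=r/\ln N-1$, which increases with $N$. We record some elementary facts:
\begin{equation}\label{eq:t}
\begin{aligned}
&0.82\leq t\leq0.821&&\text{if }N=3,\\
&t\geq1.16,\quad r\leq0.65(t+1)^2,\quad r/N\leq0.65\,t&&\text{if }N\geq4.
\end{aligned}
\end{equation}
The bound on $r$ says that $(\ln N)^2/(N-1)\leq0.65$, and this ratio is largest at $N=5$. The bound on $r/N$ is checked directly for $N=4,5$, and $0.65\,t>1$ for $N\geq6$. We also use the standard inequalities
\begin{equation}\label{eq:coth}
\frac1u+\frac12\leq\frac1{1-e^{-u}}\leq\frac1u+\frac12+\frac u{12}\qquad(u>0).
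\end{equation}
With $u=(\ln N)/M=1/((t+1)p)$, they give
\begin{equation}\label{eq:a}
tp+0.5\leq a\leq tp+0.516,\qquad\text{so that}\qquad a\geq2.96.
\end{equation}

\begin{lemma}\label{lem:estimate}
Let $p\geq3$, $0\leq s\leq p-2$, $k=p-2-s$, and $z:=a+k/2$. Then $\kappa_\alpha(s)>0$ and
\[
\frac{z-0.5}N\leq\frac1{\kappa_\alpha(s)}\leq
\begin{cases}0.5z+0.05,&N=3,\\ 0.55z+0.14,&N\geq4.\end{cases}
\]
\end{lemma}

\begin{proof}
\emph{The roots of $F$.} The polynomial $F$ has degree $h:=M-k$, and all its roots have real part $-k/2$. This classical fact follows by induction on $k$: if the roots lie on that line, then $|F(x+1)|=|F(x)|$ forces $\operatorname{Re}x=-(k+1)/2$. Write the roots as $-k/2+\mathrm ib_l$, $l\in[h]$. The polynomial $F(x-k/2)$ is a positive multiple of $\E(x+U_1+\dots+U_k)^h$, where the $U_i$ are independent and uniform on $[-\frac12,\frac12]$. Comparing the coefficients of $x^{h-1}$ and $x^{h-2}$ gives $\sum_lb_l^2=h(h-1)k/12$.

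Put $\xi:=k/p\in[0,1]$. By~\eqref{eq:a},
\[
\epsilon:=\frac{3\sum_lb_l^2}{hz^2}\leq\frac{(r-\xi)\xi}{(2t+\xi)^2}.
\]
For $N=3$ we get $\epsilon\leq0.17$, because the quadratic $0.17(1.64+\xi)^2-(2-\xi)\xi$ has negative discriminant. For $N\geq4$ we get $\epsilon\leq1/4$, because by~\eqref{eq:t},
\[
(2t+\xi)^2-4(r-\xi)\xi\geq5\xi^2-(1.2t+2.6)\xi+1.4t^2,
\]
and the last quadratic has negative discriminant for $t\geq1$.

\emph{Reduction to two parameters.} Let $\Phi(x):=\frac12\sum_l\ln(x^2+b_l^2)$, and set
\[
\sigma:=\Phi(z+1)-\Phi(z),\qquad \delta:=2\Phi(z+1)-\Phi(z)-\Phi(z+2).
\]
Let $\sigma_0$ and $\delta_0$ be the same expressions with $h\ln x$ in place of $\Phi(x)$. For $u\geq0$ we have $1-u\leq\frac1{1+u}\leq1$ and $\frac{1-u}{(1+u)^2}\geq1-3u$. Taking $u=b_l^2/x^2$ shows that, for $x\geq z$,
\[
(1-\epsilon/3)\frac hx\leq\Phi'(x)\leq\frac hx,\qquad -\Phi''(x)\geq(1-\epsilon)\frac h{x^2}.
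\]
Integration gives $(1-\epsilon/3)\sigma_0\leq\sigma\leq\sigma_0$ and $\delta\geq(1-\epsilon)\delta_0>0$. In particular, $\kappa_\alpha(s)>0$ by~\eqref{eq:kF}. With $y:=\sigma/\delta$ and $v:=(1-e^{-\sigma})^2$, equation~\eqref{eq:kF} becomes
\begin{equation}\label{eq:Omega}
1+\frac1{\kappa_\alpha(s)}=\Omega(y):=\frac v{1-e^{-\sigma/y}}.
\end{equation}

We first bound $y$. Since $x\Phi'(x)$ is nondecreasing,
\[
1-\frac\delta\sigma=\frac{\int_{z+1}^{z+2}\Phi'}{\int_z^{z+1}\Phi'}\geq1-\frac{\delta_0}{\sigma_0},
\]
so $y\geq\sigma_0/\delta_0$. Put $\tau:=1/(z+1)<1/3$ and $E:=-\ln(1-\tau^2)$. Then $\sigma_0/\delta_0=\frac12+(\artanh\tau)/E$, and
\[
0\leq E-\tau\artanh\tau=\sum_{j\geq2}\frac{j-1}{j(2j-1)}\tau^{2j}\leq0.1\tau^3\leq0.1\tau E.
\]
Hence $z+1.4\leq\sigma_0/\delta_0\leq z+1.5$, and so
\begin{equation}\label{eq:y}
z+1.4\leq y\leq\frac{z+1.5}{1-\epsilon}.
\end{equation}

We next bound $\sigma$. We have $h/(z+0.5)\leq\sigma_0\leq h/z\leq r/t$. Moreover, $h\geq(r-1)p+2$, and $z+0.5\leq(t+0.51)p$ by~\eqref{eq:a}. It follows that $h\geq0.75(z+0.5)+2$ if $N=3$. If $N\geq4$, then $t+0.51\leq r-1$, so $h\geq(z+0.5)+2$. With the bounds on $\epsilon$, both cases give
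\begin{equation}\label{eq:sigma}
0.7+\frac{1.8}{z+0.5}\leq\sigma\leq\frac rt.
\end{equation}

\emph{The upper bound.} As a function of $\sigma$, the ratio $v/\sigma$ increases up to the positive root of $e^\sigma=1+2\sigma$ and then decreases. Its maximum is less than $0.41$. For fixed $\sigma$,
\[
\Omega'(y)=\frac v\sigma\left(\frac{\sigma/(2y)}{\sinh(\sigma/(2y))}\right)^2\leq0.41.
\]
Also $\Omega(3)=(1-u)(1+u+u^2)^2$ with $u=e^{-\sigma/3}$. On $[0,1]$ this polynomial is largest at $u=(1+\sqrt{21})/10$, where it is less than $1.55$. Since $y\geq3$, we obtain $1/\kappa_\alpha(s)\leq0.41y-0.68$. The claimed upper bound follows from~\eqref{eq:y}, the bounds on $\epsilon$, and $z\geq2.96$.

\emph{The lower bound.} By~\eqref{eq:coth} and~\eqref{eq:y},
\[
\Omega\geq(z+1.4)\frac v\sigma+\frac v2.
\]
We distinguish three ranges with $\sigma\leq2.44$.
\begin{itemize}
\item Let $0.7\leq\sigma\leq1$. The function $v-\sigma(0.36+0.12(\sigma-0.7))$ is concave on this interval and positive at both ends. Thus $v/\sigma\geq0.36+0.216/(z+0.5)$ by~\eqref{eq:sigma}. As $v\geq0.252$, we get $\Omega\geq0.36z+0.846$.
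\item Let $1\leq\sigma\leq2$. Then $v/\sigma\geq0.373$ and $v\geq0.399$, so $\Omega\geq0.373z+0.721$.
\item Let $2\leq\sigma\leq2.44$. Then $v/\sigma\geq0.341$ and $v\geq0.747$, so $\Omega\geq0.341z+0.85$.
\end{itemize}
Since $z\geq2.96$, each case gives $\Omega\geq z/3+5/6\geq1+(z-0.5)/N$.

If $\sigma>2.44$, then $N\geq4$ by~\eqref{eq:t} and~\eqref{eq:sigma}, and $v\geq0.833$. Using $\sigma\leq r/t$, then~\eqref{eq:t}, and then $z\geq3t$, we find
\begin{align*}
r\Bigl(\Omega-1-\frac{z-0.5}N\Bigr)&\geq0.833\,t(z+1.4)-0.584\,r-\frac rN(z-0.5)\\
&\geq0.183\,tz+1.49\,t-0.38(t+1)^2\\
&\geq0.169\,t^2+0.73\,t-0.38>0.
\end{align*}
By~\eqref{eq:Omega}, this proves the lower bound.
\end{proof}

It remains to verify~\eqref{eq:criterion}. Let $Z:=a+(p-2)/2$. By Lemma~\ref{lem:estimate}, $\kappa_\alpha(s)\leq N/(Z-0.5-s/2)$. This bound is convex and increasing in $s$, so it lies below its chord $A+Bs$ over $[0,p-2]$, where
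\[
A=\frac N{Z-0.5},\qquad B=\frac A{2a-1}\leq\frac A{2tp}.
\]
Therefore the left side of~\eqref{eq:criterion} is at most
\begin{equation}\label{eq:last}
\frac N{r(Z-0.5)}\Bigl(1+\frac{p-2}{2rtp}\Bigr).
\end{equation}
For $N\geq4$, we have $Z\geq4.48$, and
\[
\eqref{eq:last}\leq\frac{1.525}{Z-0.5}\leq\frac1{0.55Z+0.14}\leq\kappa_\alpha(s).
\]
For $N=3$, we have $Z-0.5\geq1.32p-1\geq0.986p$. The product of~\eqref{eq:last} and $0.5Z+0.05$ is then at most
\[
\frac34\Bigl(1+\frac{0.61}p\Bigr)\Bigl(1.305-\frac{0.61}p\Bigr)\leq\frac34\Bigl(\frac{2.305}2\Bigr)^2<1,
\]
so again~\eqref{eq:last} is at most $\kappa_\alpha(s)$. Lemma~\ref{lem:criterion} now applies. This proves Lemma~\ref{lem:coupling}, and with it Theorem~\ref{thm:1}. \qed

\begin{remark}
The assumption $N\geq3$ cannot be dropped from Lemma~\ref{lem:coupling}. For $N=2$, the lemma would force $\alpha(0)=\alpha(p)$. When $p=3$, however, $\alpha(0)=6\theta^3\approx0.0527$ and $\alpha(3)=(1-3\theta)^3\approx0.0554$. The lower bound on $L$ in the next section also holds for $N=2$, but we do not determine the minimum subpacketization for two servers.
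\end{remark}

\section{Proof of Theorem~\ref{thm:2}}\label{sec:conv}
We begin with a linear-algebraic form of the converse argument of~\cite{SJ,BU} that keeps track of its slack. Consider any linear protocol. For a subspace $U$ and $S\subseteq[K]$, write $U(S):=U\cap V_S$.

Fix $W$ and a realization of the queries, and let $\Sigma:=\sum_nQ_n$. By recoverability, $\Sigma=V_W\oplus P$, where $P:=\Sigma([K]\setminus W)$. Let
\[
\rho:=\sum_n\dim Q_n-DL-\dim P.
\]
This is the dimension of the kernel of the addition map $\bigoplus_nQ_n\to\Sigma$. Hence, for any subspaces $U_n\subseteq Q_n$,
\begin{equation}\label{eq:rho}
\sum_n\dim U_n\leq\dim\sum_nU_n+\rho.
\end{equation}
In particular, for $T\subseteq[K]\setminus W$,
\begin{equation}\label{eq:e}
e_T:=\rho+\dim P(T)-\sum_n\dim Q_n(T)\geq\dim\Bigl(P(T)\Big/\sum_nQ_n(T)\Bigr)\geq0.
\end{equation}
Since $Q_n/Q_n(W\cup T)$ embeds in $\Sigma/\Sigma(W\cup T)\cong P/P(T)$, we also have
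\begin{equation}\label{eq:embed}
\dim Q_n-\dim Q_n(W\cup T)\leq\dim P-\dim P(T).
\end{equation}

Let $c(t)$ be the average of $\E[\dim Q_n(S)]$ over $n\in[N]$ and all $t$-subsets $S$ of $[K]$. By privacy, these expectations do not depend on the demand. Put $\gamma:=DL-(N-1)c(K)$, so that the rate is $\R(\gamma/(DL))$. Only protocols with $\gamma>0$ concern us. Let $\bar e_t$ be the average of $\E[e_T]$ over all disjoint pairs $(W,T)$ with $|T|=t$. Substituting~\eqref{eq:embed} into the definition of $e_T$ and averaging gives $\bar e_t\leq c(t+D)-Nc(t)-\gamma$. In terms of $u(t):=1+(N-1)c(t)/\gamma$, this reads
\begin{equation}\label{eq:u}
u(t+D)-Nu(t)\geq\frac{N-1}\gamma\,\bar e_t\geq0\qquad(0\leq t\leq K-D).
\end{equation}
The function $u$ is nondecreasing, $u(0)=1$, and the rate is $\R(1/u(K))$.

Now suppose that $D\mid K$ and the rate is $C$. Then $u(K)=N^{K/D}$, so both inequalities in~\eqref{eq:u} are equalities at $t=0$. Thus, for every demand and every realization of positive probability, $\rho=e_\emptyset=0$ and
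\begin{equation}\label{eq:tight}
\dim Q_n(W)=\dim Q_n-\dim P\qquad(n\in[N]).
\end{equation}
Summing over $n$ yields
\begin{equation}\label{eq:count}
DL=(N-1)\dim P+\sum_n\dim Q_n(W).
\end{equation}

If $(N-1)\mid DL$, then $L^*\mid L$ and we are done. Otherwise, choose a demand $W$ and a realization of positive probability that together maximize $\dim P$. By~\eqref{eq:count}, some query $Q=Q_n$ has $Q(W)\neq0$. By privacy, server $n$ receives $Q$ with positive probability under every other demand $W'$. So~\eqref{eq:tight} and the maximality of $\dim P$ give $\dim Q(W')\geq\dim Q(W)$.

Choose $w\in W$ such that $W_0:=W\setminus\{w\}$ satisfies $Q(W_0)\neq Q(W)$. For each $k\notin W$,
\[
\dim Q(W_0\cup\{k\})\geq\dim Q(W)>\dim Q(W_0).
\]
Hence $Q(W_0\cup\{k\})$ contains a vector that involves message $k$. Subtracting its component in $V_W$ leaves a nonzero vector of $P(\{k\})$. It follows that $\dim P\geq K-D\geq D$. By~\eqref{eq:count}, $L>N-1\geq L^*$.

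In both cases $L\geq L^*$. Together with Theorem~\ref{thm:1}, this proves Theorem~\ref{thm:2}. \qed

\section{Proof of Theorem~\ref{thm:3}}
We keep the notation of Section~\ref{sec:conv}. Inequality~\eqref{eq:u} relates only values of $u$ in the same residue class modulo $D$. To link the classes, we show that the higher differences of $c$ are nearly nonnegative wherever~\eqref{eq:u} is nearly tight.

For $I\subseteq S\subseteq[K]$, define the quotient
\[
Q_n(S;I):=Q_n(S)\Big/\sum_{i\in I}Q_n(S\setminus\{i\}).
\]
Let $c_k(t)\geq0$ be its expected dimension, averaged over $n$ and over all $I\subseteq S$ with $|I|=k$ and $|S|=t+k$. Note that $c_1=\Delta c$.

\begin{lemma}\label{lem:diff}
For $k\geq1$, $t\geq0$, and $t+k\leq K-D$, we have $0\leq c_{k+1}(t)-\Delta c_k(t)\leq k\,\bar e_{t+k-1}$.
\end{lemma}

\begin{proof}
Take $I\subseteq S$ as above, a demand $W$ disjoint from $S$, and $w\in W$. Write $S_i:=S\setminus\{i\}$. The natural map $Q_n(S;I)\to Q_n(S\cup\{w\};I)$ has cokernel $Q_n(S\cup\{w\};I\cup\{w\})$. Its kernel is $U_n/U_n'$, where
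\[
U_n:=Q_n(S)\cap\sum_{i\in I}Q_n(S_i\cup\{w\}),\qquad U_n':=\sum_{i\in I}Q_n(S_i).
\]
By privacy, $c_{k+1}(t)-\Delta c_k(t)$ is the average of $\E[\dim(U_n/U_n')]$ when the queries are generated for the demand $W$.

Projecting along $V_W$ shows that $U_n\subseteq P':=\sum_{i\in I}P(S_i)$. By~\eqref{eq:rho}, $\sum_n\dim U_n\leq\dim P'+\rho$. Fix $i_0\in I$. Applying~\eqref{eq:e} to each $S_i$ with $i\neq i_0$, we get
\begin{align*}
\dim P'&\leq\dim\Bigl(P(S_{i_0})+\sum_nU_n'\Bigr)+\sum_{i\neq i_0}e_{S_i}\\
&\leq\dim P(S_{i_0})+\sum_n\bigl(\dim U_n'-\dim Q_n(S_{i_0})\bigr)+\sum_{i\neq i_0}e_{S_i}.
\end{align*}
Therefore $\sum_n\dim(U_n/U_n')\leq\sum_{i\in I}e_{S_i}$. Averaging proves the lemma.
\end{proof}

Suppose that Theorem~\ref{thm:3} is false. Then there is a sequence of protocols with $K\to\infty$, with $K\bmod D$ equal to a fixed $b$, and with $\gamma>0$ and $u(K)<N^{K/D}/(1+\eta)$. Let $\nu:=N^{1/D}$ and $f(t):=u(t)\nu^{-t}$. Then $f(0)=1$ and $f(K)<1/(1+\eta)$, and $f(t+D)\geq f(t)$ by~\eqref{eq:u}. For $K-D<t\leq K$ we have $f(t)\leq u(K)\nu^{-t}\leq N$. Hence $0<f\leq N$ everywhere, and
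\[
\sum_{t=0}^{K-D}\bigl(f(t+D)-f(t)\bigr)\leq DN.
\]

Divide the range of summation into consecutive intervals of length $D\lfloor\sqrt K\rfloor$, discarding any remainder. The number of intervals tends to infinity, so we can choose for each $K$ an interval whose contribution to the sum tends to $0$. Its left endpoint $t_0$ is a multiple of $D$. Along a subsequence, $f(t_0+t)$ converges to a limit $f_\infty(t)$ for every fixed $t\geq0$. This limit has period $D$, and monotonicity within residue classes gives
\begin{equation}\label{eq:contra}
f_\infty(0)\geq1>\frac1{1+\eta}\geq f_\infty(b).
\end{equation}

By~\eqref{eq:u} and the choice of $t_0$, we have $\nu^{-t_0}\bar e_{t_0+t}/\gamma\to0$ for every fixed $t$. Starting from $c_1=\Delta c$ and applying Lemma~\ref{lem:diff} inductively, we obtain
\[
\frac{N-1}\gamma\,\nu^{-t_0}c_k(t_0+t)\longrightarrow\Delta^k\bigl(\nu^tf_\infty(t)\bigr)
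\]
for all fixed $k\geq1$ and $t\geq0$. The limit is therefore nonnegative. Writing $f_\infty(t)=\sum_{\omega^D=1}\hat f(\omega)\omega^t$, this means that
\[
\sum_{\omega^D=1}\hat f(\omega)(\omega\nu-1)^k\omega^t\geq0\qquad\text{for all }t\geq0.
\]
Every Fourier coefficient of a nonnegative periodic function is bounded in modulus by its mean. Thus $|\hat f(\omega)|\,|\omega\nu-1|^k\leq\hat f(1)(\nu-1)^k$ for all $k\geq1$. If $\omega\neq1$, then $|\omega\nu-1|>\nu-1$, and letting $k\to\infty$ gives $\hat f(\omega)=0$. So $f_\infty$ is constant, which contradicts~\eqref{eq:contra}. This proves Theorem~\ref{thm:3}. \qed

\section{Numerical Results}
Table~\ref{tab:1} compares the subpacketization of capacity-achieving schemes for $D=4$ and $K=12$. For the scheme of~\cite{BU}, it lists the lower bound $\lceil N^{K-D+1}/D\rceil$ that follows from~\cite{H26}. A dash means that the schemes do not apply. By Theorem~\ref{thm:2}, the last row is optimal among linear protocols, and it stays the same for every $K>4$ divisible by $4$.

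\begin{table}[h]
\centering\small
\caption{Subpacketization of capacity-achieving schemes for $D=4$ and $K=12$.}\label{tab:1}
\medskip
\begin{tabular}{|l|c|c|c|c|c|c|c|}
\hline
$N$ & 3 & 4 & 5 & 6 & 7 & 8 & 9\\ \hline
Capacity & $9/13$ & $16/21$ & $25/31$ & $36/43$ & $49/57$ & $64/73$ & $81/91$\\ \hline
Scheme of \cite{BU} & 4921 & 65536 & 488282 & 2519424 & 10088402 & 33554432 & 96855123\\ \hline
Schemes of \cite{WHS22,WHS25} & -- & -- & 1 & -- & -- & -- & 2\\ \hline
Proposed scheme & 1 & 3 & 1 & 5 & 3 & 7 & 2\\ \hline
\end{tabular}
\end{table}

\begin{thebibliography}{10}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{SJ} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, pp.~7613--7627, 2019.
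\bibitem{BU} K.~Banawan and S.~Ulukus, ``Multi-message private information retrieval: Capacity results and near-optimal schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~10, pp.~6842--6862, 2018.
\bibitem{H26} A.~Heidarzadeh, ``On the subpacketization level of the Banawan--Ulukus multi-message PIR scheme,'' arXiv:2602.09417, 2026.
\bibitem{LP} A.~Heidarzadeh, N.~Wang, and A.~Sprintson, ``A linear programming approach to private information retrieval,'' in \emph{Proc. IEEE ISIT}, 2025, arXiv:2501.12286.
\bibitem{WHS22} N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``Multi-message private information retrieval: A scalar linear solution,'' in \emph{Proc. 58th Allerton Conf.}, 2022, arXiv:2208.13237.
\bibitem{WHS25} N.~Wang, A.~Heidarzadeh, and A.~Sprintson, ``A low-complexity scheme for multi-message private information retrieval,'' in \emph{Proc. 59th CISS}, 2025, arXiv:2502.14054.
\bibitem{WW} B.~Wang and R.~Wang, ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{J. Multivariate Anal.}, vol.~102, pp.~1344--1360, 2011.
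\bibitem{Walkup} D.~W. Walkup, ``P\'olya sequences, binomial convolution and the union of random sets,'' \emph{J. Appl. Probab.}, vol.~13, pp.~76--85, 1976.
\end{thebibliography}

\end{document}
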